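# Lifting Laws to Tuple Types Is Undecidable in the Analytical Differential Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Hu introduced in 2021 a differential calculus with integration, and lifted three theorems of analysis from its base types to its structured types. We show that no algorithm can tell which laws lift in this way. Given a first-order equation that holds for real numbers, it is $\Pi^0_1$-complete to decide whether it holds at all tuple types at which it is well typed. This is so for equations in a fixed number of variables, built only from rational constants, pairs, arithmetic and derivatives. The proof makes terms count the cycles of interval exchanges, and defines multiplication from these cycles through the norm of a cubic field. In contrast, if a first-order equation without primitive functions is typed uniformly in type parameters, then a finite test decides whether all its instances hold.

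## 1 Introduction

Derivatives have been studied as a program construct since the differential lambda-calculus of Ehrhard and Regnier [8]. Xu and Hu [18] designed a typed calculus in which one can differentiate and integrate over nested tuples. Their main results, the Newton–Leibniz formula, the chain rule and Taylor's theorem, have a common form. An equation is assumed on base types, and induction on types extends it to the other types at which it makes sense.

Two lines of work suggest that such proofs might be automated. On the analytic side, Plotkin [15] proved that the equational theory of partial differentiation, with rational constants and fixed arities, is decidable. On the multilinear side, an equation between tensor networks holds in all dimensions exactly when the two networks are isomorphic [9, 17].

Xu and Hu raise the general question in Section 6.1 of their paper. They give a counterexample over an artificial base type, and remark that most of the important theorems about $\mathbb R$ and $\mathbb C$ survive. This leaves room for an effective transfer principle, which would say exactly which laws of $\mathbb R$ lift.

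In this paper we show that there is no such principle, even without primitive functions, higher-order functions, recursion or integration.

A small example shows where the difficulty comes from. Let $P^n$ be the type of perfect binary trees of depth $n$ with real leaves. The derivative of a $P^b$-valued term with respect to a variable of type $P^a$ is a $2^a\times2^b$ matrix, and it has type $P^{a+b}$. Its transpose has *the same type*. Transposition is therefore a linear map from $P^{a+b}$ to itself, and one term, independent of $a$ and $b$, computes its trace:
$$\#\{(u,v)\in\{0,1\}^a\times\{0,1\}^b : uv=vu\}=2^{\gcd(a,b)}.$$
So a term with no control structure can observe arithmetic properties of its types. We show that these observations suffice to express every Diophantine problem. Our contributions are as follows.

- We construct terms that count the cycles of a permutation made of block swaps, where the block lengths are read from the types of the variables. (Section 3)
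- We prove that positive existential statements about these cycles define exactly the recursively enumerable relations. (Section 4)
- We prove that lifting is $\Pi^0_1$-complete. Hence there is no computable bound on the size of a smallest counterexample, and no sound and complete effective proof system for lifting. (Section 5)
- We give an effective transfer principle for uniformly typed first-order laws without primitive functions, integrals included. (Section 6)

Apart from basic properties of the calculus, the only substantial external result we use is the Davis–Putnam–Robinson–Matiyasevich theorem.

## 2 Calculus

We recall the first-order, primitive-free part of the calculus of [18], with base type $\mathsf B=\mathbb R$.

### 2.1 Syntax

Terms and *tuple types* are given by the following grammar, where $c$ is a rational constant.
$$
\begin{aligned}
t &::= c \mid x \mid (t_1,\dots,t_n)\mid \pi_j\,t \mid t\oplus t\mid t\ominus t\mid t*t\mid \tfrac{\partial t}{\partial x}\big|_{t}\mid \textstyle\int_t^t t\,dx\\
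T &::= \mathsf B\mid (T_1,\dots,T_n)
\end{aligned}
$$
Terms carry no type annotations, and $*$ associates to the left.

### 2.2 Typing

We write $S\cdot T$ for the derivative type $\partial T/\partial S$. It is defined only when $S$ is a tuple type, by
$$\mathsf B\cdot T=T,\qquad (S_1,\dots,S_n)\cdot T=(S_1\cdot T,\dots,S_n\cdot T).$$
Thus $S\cdot T$ is the tree $S$ with a copy of $T$ at every leaf. This product is associative and has unit $\mathsf B$.

Tuples and projections are typed as usual. The operands and the result of $\oplus$ or $\ominus$ have a common type. The remaining rules are
$$
\frac{\Gamma\vdash s:S\quad \Gamma,x:S\vdash t:T}{\Gamma\vdash \frac{\partial t}{\partial x}|_s:S\cdot T}
\qquad
\frac{\Gamma\vdash t:S\cdot T\quad\Gamma\vdash s:S}{\Gamma\vdash t*s:T}
\qquad
\frac{\Gamma\vdash a,b:S\quad\Gamma,x:S\vdash t:S\cdot T}{\Gamma\vdash\int_a^b t\,dx:T}.
$$
In a given context a term has at most one type, and it can be computed.

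Put $P=(\mathsf B,\mathsf B)$. Then $P^0=\mathsf B$, $P^{n+1}=(P^n,P^n)$ and $P^a\cdot P^b=P^{a+b}$. The leaves of $P^n$ are the binary words of length $n$.

### 2.3 Semantics

A term $t:T$ has one real coordinate $t_v$ for each leaf $v$ of $T$. The leaves of $S\cdot T$ are the concatenations $uv$ of a leaf of $S$ and a leaf of $T$. Unfolding the reduction rules of [18] along the types gives
$$
(t*s)_v=\sum_u t_{uv}s_u,\qquad
\Big(\frac{\partial t}{\partial x}\Big|_s\Big)_{uv}=\frac{\partial t_v}{\partial x_u}(s),\qquad
\Big(\int_a^b t\,dx\Big)_v=\sum_u\int_{a_u}^{b_u}t_{uv}(x^{u,r})\,dr. \tag{1}
$$
Here $x^{u,r}$ agrees with $b$ to the left of the leaf $u$, equals $r$ at $u$, and agrees with $a$ to the right of $u$. The operations $\oplus$ and $\ominus$ act coordinatewise.

Every coordinate is therefore a rational polynomial in the coordinates of the free variables. The term equality of [18] is equality of these polynomials, so it is decidable in each fixed context.

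### 2.4 Laws

**Definition 1 (Lifting).** A *law* is an equation between two terms. It is *well typed* in a context if both sides have the same type there. It *lifts* if it holds in every context of tuple types in which it is well typed.

For example, $x*(y\oplus z)=(x*y)\oplus(x*z)$ lifts. The law $(x*x)*(y*y)=(x*y)*(x*y)$ holds for $x,y:\mathsf B$ and fails for $x,y:P$.

## 3 Cycle Formula

Our first theorem connects terms with permutations. In this section the variables $x_1,\dots,x_k$ have types $P^{n_1},\dots,P^{n_k}$. The terms we build do not depend on $\mathbf n=(n_1,\dots,n_k)$, and they are well typed for every $\mathbf n\in\mathbb N^k$.

A *length form* is an expression $\ell=c_0+c_1n_1+\dots+c_kn_k$ with all $c_i\in\mathbb N$. Writing $\ell$ as a sum of ones and parameters, we obtain a term $o_\ell:P^\ell$ from
$$o_0=0,\qquad o_1=(0,0),\qquad o_{n_i}=x_i,\qquad o_{\ell+\ell'}=\tfrac{\partial o_{\ell'}}{\partial y}\big|_{o_\ell}\quad(y\text{ fresh}).$$
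Only the type of $o_\ell$ will matter. We abbreviate
$$\Lambda y^\ell.\,t\;=\;\tfrac{\partial t}{\partial y}\big|_{o_\ell}.$$
If $t$ is linear in $y$, then by (1) the coordinate $(\Lambda y^\ell.\,t)_{uv}$ is the coefficient of $y_u$ in $t_v$.

**Example 2 (Greatest common divisor).** Let $L=n_1+n_2$, and consider
$$\big(\Lambda w^L.\,\Lambda z^{n_2}.\,\Lambda y^{n_1}.\,w*y*z\big)*\big(\Lambda w^L.\,w\big).$$
Both factors have type $P^{2L}$, so the term has type $\mathsf B$. For words $r,v,u$ of lengths $L,n_2,n_1$, the first factor has coordinate $1$ at $rvu$ if $r=uv$, and $0$ otherwise. The second factor is the identity matrix. The term therefore counts the solutions of $uv=vu$, and its value is $2^{\gcd(n_1,n_2)}$.

For length forms $p,q,\ell$, the *swap* $e(p,q,\ell)$ is the permutation of $\mathbb N$ that exchanges the blocks
$$[p,\;p+\ell)\quad\text{and}\quad[p+\ell+q,\;p+2\ell+q)$$
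by translation and fixes everything else. An *exchange* is a finite product of swaps, so it is a permutation depending on $\mathbf n$. A length form $L$ *covers* an exchange if $L\ge p+q+2\ell$ for each of its swaps and for all $\mathbf n$. The sum of these bounds is always such a form.

**Theorem 3 (Cycle Formula).** From an exchange $f$ and a form $L$ covering it, one can compute a term $\mathrm{Tr}_L(f):\mathsf B$ with value $2^{\mathrm{cyc}(f)}$. Here $\mathrm{cyc}(f)$ is the number of cycles of $f$ on $[0,L)$, fixed points included.

*Proof.* For a swap $e=e(p,q,\ell)$ of $f$ and a term $t:P^L$, take fresh variables $y_1,\dots,y_4$ and put
$$E_e(t)=\Lambda y_1^{p}.\,\Lambda y_4^{\ell}.\,\Lambda y_3^{q}.\,\Lambda y_2^{\ell}.\;t*y_1*y_2*y_3*y_4 .$$
The body has type $P^{L-p-q-2\ell}$, so $E_e(t):P^L$. The coordinate of $E_e(t)$ at $u_1u_4u_3u_2v$ is the coordinate of $t$ at $u_1u_2u_3u_4v$. If we view words as maps $[0,L)\to\{0,1\}$, this says that $E_e(t)_u=t_{u\circ e}$.

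For $f=e_1\circ\dots\circ e_r$ it follows that $E_{e_1}(\cdots E_{e_r}(w))_u=w_{u\circ f}$. Define
$$\mathrm{Tr}_L(f)=\big(\Lambda w^L.\,E_{e_1}(\cdots E_{e_r}(w))\big)*\big(\Lambda w^L.\,w\big).$$
By (1), this term counts the words $u$ with $u\circ f=u$. These are the words that are constant on every cycle of $f$. ∎

### Application: Orbit Tests

An *orbit condition* is a statement "$a$ and $b$ lie on the same cycle of $f$", where $f$ is an exchange and $a,b$ are length forms. It is a property of $\mathbf n$.

**Corollary 4.** Let $\Phi(\mathbf n)$ be built from orbit conditions by $\wedge$ and $\vee$. One can compute a term $t_\Phi:\mathsf B$ whose value is positive if $\Phi(\mathbf n)$ holds and is zero otherwise.

*Proof.* Consider first a single orbit condition. Shift every swap of $f$ one place to the right. The resulting exchange $g$ fixes $0$, and we must test whether $a+1$ and $b+1$ lie on the same cycle of $g$.

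The transpositions $\sigma=(0\;\;a{+}1)$ and $\tau=(0\;\;b{+}1)$ are the swaps $e(0,a,1)$ and $e(0,b,1)$. Let $L$ cover $g\sigma\tau$.

Multiplying by a transposition splits a cycle if the two points lie on it, and otherwise merges their two cycles. So $g\sigma$ merges $\{0\}$ with the cycle of $a+1$. Hence $\mathrm{cyc}(g\sigma\tau)$ equals $\mathrm{cyc}(g)$ if the condition holds, and $\mathrm{cyc}(g)-2$ if it fails. The term
$$\big(4*\mathrm{Tr}_L(g\sigma\tau)\big)\ominus\mathrm{Tr}_L(g)$$
has value $3\cdot2^{\mathrm{cyc}(g)}$ in the first case and $0$ in the second.

For general $\Phi$, translate $\wedge$ by $*$ and $\vee$ by $\oplus$. ∎

## 4 Definability Theorem

Call a relation on $\mathbb N$ *definable* if it is obtained from orbit conditions by $\wedge$, $\vee$ and $\exists$. The empty exchange defines equality of two length forms. So all linear equations and inequalities with integer coefficients are definable.

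To go further we use graphs. A *period graph* $G$ is given by length forms $L$ and $s_j,p_j$ for $1\le j\le m$, with $s_j+p_j=L$. Its vertex set is $[0,L)$. For each $j$ and each $x<s_j$, it has an edge with *left end* $x$ and *right end* $x+p_j$. These edges form the $j$-th *band*, of width $s_j$ and shift $p_j$. Loops and parallel edges are allowed, and a forest has neither.

We write $G(a,b,c)$ for the period graph with $L=a+b+c$ and three bands of widths $a,b,c$. Permuting $a,b,c$ does not change it.

**Example 5 (Three bands).** The graph $G(4,2,1)$ has edges $03,14,25,36,05,16,06$ and is connected. In $G(3,2,2)$ the vertex $3$ is isolated. We shall use this sensitivity to small changes to bound a cubic form.

**Theorem 6 (Definability).** The definable relations are exactly the recursively enumerable relations.

The proof needs four lemmas. A vertex of a period graph is *$h$-anchored* if its component meets $[0,h)$.

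**Lemma 7.** For each period graph $G$ there is a definable relation $\mathrm{Reach}_G(x,h)$, with the parameters of $G$ as further arguments, such that for $x<L$:

1. if $\mathrm{Reach}_G(x,h)$ holds, then $x$ is $h$-anchored;
2. the converse holds whenever deleting the vertices in $[0,h)$ leaves a forest.

*Proof.* Take $2m$ copies of $[0,L)$, and identify $(x,i)$ with $iL+x$ for $0\le i<2m$. Let $\rho(x,i)=(x,\,i+1\bmod 2m)$. This is a product of the swaps $e(iL,0,L)$ of adjacent copies.

Let $\iota$ exchange $(x,2j-2)$ with $(x+p_j,2j-1)$ for all $j$ and all $x<s_j$. This is the product of the swaps $e((2j-2)L,\,2p_j,\,s_j)$. So $f=\rho\circ\iota$ is an exchange.

Define $\mathrm{Reach}_G(x,h)$ to say that, for some $y$ with $y<h$ and $y<L$ and for some $i<2m$, the points $(x,0)$ and $(y,i)$ lie on the same cycle of $f$. In the first coordinate, a step of $f$ either stays at a vertex or follows an edge. This proves (1).

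For (2), suppose that the cycle $Z$ of $(x,0)$ has no point over $[0,h)$. Then $Z$ projects to a closed walk in a forest. Such a walk crosses each edge equally often in both directions. A point $d\in Z$ with $\iota d\ne d$ represents the crossing of an edge, and the opposite crossing is represented by $\iota d$. So $Z$ is closed under $\iota$, and hence under $\rho=f\circ\iota$. Its projection therefore contains the whole component of $x$, and $x$ is not $h$-anchored. ∎

In particular, divisibility by $d\ge1$ is definable. The graph on $[0,y+d)$ with one band of width $y$ and shift $d$ is a forest, and its vertex $y$ is $1$-anchored exactly when $d\mid y$.

The next lemma reduces a statement about all vertices to finitely many tests.

**Lemma 8.** Let $h\ge1$. If those of $h,s_1,\dots,s_m$ that are less than $L$ are $h$-anchored, then every vertex is $h$-anchored.

*Proof.* Otherwise, let $x$ be the least vertex that is not anchored, and let $K$ be its component. Then $K$ contains no vertex $\le h$ and no $s_j$. We claim that $K-1=\{y-1:y\in K\}$ is closed under edges. Let $y\in K$.

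- Case $y-1$ is the left end of an edge of band $j$. Then $y\le s_j$, so $y<s_j$. Hence $y+p_j\in K$.
- Case $y-1$ is the right end of an edge of band $j$. Then $p_j<y<L$, so $y$ is also such a right end. Hence $y-p_j\in K$.

So $K-1$ contains the component of $x-1$, which meets $[0,h)$ by the choice of $x$. Then $K$ contains a vertex $\le h$, a contradiction. ∎

For $w=(a,b,c)$ put
$$\|w\|=a+b+c,\qquad Mw=(a+b+c,\;a,\;b).$$

**Lemma 9.** There is a definable relation $\mathrm{Cov}\subseteq\mathbb N^3\times\mathbb N$ such that, for all $w\in\mathbb N^3$, $n\ge0$ and $h\ge1$,
$$\|w\|\le h\;\Longrightarrow\;\mathrm{Cov}(M^nw,h)\;\Longrightarrow\;\|w\|-2\max w\le h .$$

*Proof.* For $v=(a,b,c)$, let $\mathrm{Cov}(v,h)$ be
$$\bigwedge_{x\in\{a,b,c,h\}}\big(x\ge\|v\|\;\vee\;\mathrm{Reach}_{G(v)}(x,h)\big).$$

We first compare $G(a+b+c,b,c)$ with $G(a,b,c)$. Put $L=a+b+c$ and $p=b+c$. The larger graph has vertex set $[0,L+p)$. Its first band joins each $y\in[L,L+p)$ to $y-p\in[a,L)$. Contract these edges onto their left ends. The other edges change as follows.

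- The remaining edges of the first band join $x<a$ to $x+p$, and are unchanged.
- An edge of the second band joins $x<b$ to $x+L+c$. Its right end moves to $x+L-b$.
- An edge of the third band joins $x<c$ to $x+L+b$. Its right end moves to $x+L-c$.

The result is exactly $G(a,b,c)$, and no left end has moved.

By symmetry in $a,b,c$, the same contraction takes $G(Mw)$ to $G(w)$. Iterate it, and put $J=[0,\|w\|)$. Then $G(w)$ is obtained from $G(M^nw)$ by contracting a spanning forest. Each tree of this forest contains exactly one vertex of $J$, and every edge outside the forest has its left end in $J$.

If $\|w\|\le h$, then every vertex of $G(M^nw)$ is $h$-anchored, and deleting $[0,h)$ leaves a forest. Lemma 7(2) gives $\mathrm{Cov}(M^nw,h)$.

Conversely, suppose that $\mathrm{Cov}(M^nw,h)$ holds. By Lemmas 7(1) and 8, the graph $G(M^nw)$ has at most $h$ components. So does its contraction $G(w)$. In $G(w)$ all vertices of $[\max w,\;\|w\|-\max w)$ are isolated, which gives the second implication. ∎

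We can now define a nonlinear *upper* bound. This is the main step.

**Lemma 10.** There are a definable relation $\mathrm{Cube}$ and a constant $C\ge1$ such that, for all $h\ge1$ and $y\ge0$,
$$y\le h^3\;\Longrightarrow\;\mathrm{Cube}(h,y)\;\Longrightarrow\;y\le Ch^3 .$$

*Proof.* **The cubic field.** Let $\alpha\approx1.839$ be the real root of the irreducible polynomial $X^3-X^2-X-1$. Let $\beta$ be a nonreal root, so that $|\beta|^2=1/\alpha$. Identify $\mathbb Z^3$ with the ring $\mathbb Z[\alpha]\subset\mathbb R$ by
$$(a,b,c)\;\longmapsto\;a+(\alpha-1)b+\alpha^{-1}c .$$
This is a bijection because $\alpha^{-1}=\alpha^2-\alpha-1$. Under it, $M$ becomes multiplication by $\alpha$, and $(1,0,0)$ becomes $1$. For $\xi\in\mathbb N^3$ we have $\xi\le\|\xi\|\le\alpha\xi$.

Write $\xi'$ for the image of $\xi$ under $\alpha\mapsto\beta$. For $\xi>0$ put
$$N(\xi)=\xi\,|\xi'|^2,\qquad z(\xi)=\xi'/\xi .$$
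Both functions are multiplicative. The norm $N(\xi)$ is a positive integer, and $z(\xi)\neq0$. Moreover $N(\alpha)=1$ and $|z(\alpha)|<1$.

The map $\xi\mapsto(\xi,\xi')$ extends to a linear isomorphism $\mathbb R^3\to\mathbb R\times\mathbb C$. So $z$ is a continuous coordinate on the set of rays in the half-space $\xi>0$. This gives four facts.

- **(a)** The values $z(\mu)$, for positive $\mu\in\mathbb Z[\alpha]$, are dense in $\mathbb C$, because rational rays are dense.
- **(b)** There is $\kappa$ with $|z(\xi)|\le\kappa$ for all nonzero $\xi\in\mathbb N^3$, by compactness of the standard simplex.
- **(c)** There is $\varepsilon>0$ such that every positive $\xi\in\mathbb Z[\alpha]$ with $|z(\xi)|\le\varepsilon$ lies in $\mathbb N^3$. Indeed, $z=0$ is the ray of the eigenvector $(\alpha^2,\alpha,1)$.
- **(d)** There is a nonempty open $U\subset\mathbb C$ such that every positive $w\in\mathbb Z[\alpha]$ with $z(w)\in U$ lies in $\mathbb N^3$ and has $\max w\le\frac25\|w\|$. Take a small neighbourhood of the ray of $(1,1,1)$.

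**A finite set of multipliers.** By (a), the open sets $z(\mu)^{-1}U$ cover the compact annulus
$$\kappa|z(\alpha)|\le|\zeta|\le\kappa .$$
Choose a finite set $F_0$ of positive elements $\mu$ that gives a subcover. Let $F=\alpha^jF_0$, with $j\ge0$ so large that $|z(\mu)|\le\varepsilon/2$ for all $\mu\in F$. Fix an integer $C_0\ge\alpha\max F$.

For $\xi\in\mathbb N^3$ define
$$\mathrm{Small}(\xi,h)\iff\bigwedge_{\mu\in F}\ \exists v\in\mathbb N^3\ \big(v=\mu\xi\,\wedge\,\mathrm{Cov}(v,h)\big).$$
This is definable, because multiplication by a fixed $\mu$ is an integer linear map.

We claim that, for nonzero $\xi\in\mathbb N^3$ and $h\ge1$,
$$\mathrm{Small}(\xi,h)\;\Longrightarrow\;N(\xi)\le C_1h^3,\qquad C_1=125\kappa^2. \tag{2}$$
By (b), $z(\alpha^{-n}\xi)$ lies in the annulus for some $n\ge0$. Hence some $\mu\in F$ satisfies $\mu\xi=\alpha^{n+j}w$, where $w\in\mathbb Z[\alpha]$ is positive and $z(w)\in U$. Fact (d) and Lemma 9 give $\|w\|\le5h$. Therefore
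$$N(\xi)\le N(\mu\xi)=N(w)=w^3|z(w)|^2\le\kappa^2(5h)^3,$$
which proves (2).

In the other direction, let $\eta\in\mathbb Z[\alpha]$ be positive with $|z(\eta)|\le2$. For $\mu\in F$, fact (c) gives $\mu\eta\in\mathbb N^3$, and $\|\mu\eta\|\le C_0\eta$. So by Lemma 9, for $n\ge0$ with $\alpha^n\eta\in\mathbb N^3$,
$$h\ge C_0\eta\;\Longrightarrow\;\mathrm{Small}(\alpha^n\eta,h). \tag{3}$$

**The relation.** Define $\mathrm{Cube}(h,y)$ by
$$\exists\xi\in\mathbb N^3\ \big(\|\xi\|\ge1\,\wedge\,y\le\|\xi\|\,\wedge\,\mathrm{Small}(\xi,C_0)\,\wedge\,\mathrm{Small}(\xi+1,\,4C_0h)\big).$$

Suppose that $y\le h^3$. Choose $n\ge0$ with $h\le\alpha^n<\alpha h$, and take $\xi=\alpha^{3n}$. Then $\xi\in\mathbb N^3$ and $\|\xi\|\ge h^3$. Applying (3) with $\eta=1$ gives $\mathrm{Small}(\xi,C_0)$. Next,
$$\xi+1=\alpha^{2n}\eta\qquad\text{for }\eta=\alpha^n+\alpha^{-2n}.$$
Here $|\eta'|\le\alpha^{-n/2}+\alpha^n\le2\eta$ and $\eta\le2\alpha^n<4h$. So (3) gives $\mathrm{Small}(\xi+1,4C_0h)$, and $\mathrm{Cube}(h,y)$ holds.

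Conversely, let $\xi$ witness $\mathrm{Cube}(h,y)$. By (2), $\xi|\xi'|^2\le C_1C_0^3$. So either $\xi\le4C_1C_0^3$ or $|\xi'|\le\frac12$. In the second case, (2) applied to $\xi+1$ gives
$$\xi/4\le(\xi+1)\,|\xi'+1|^2\le C_1(4C_0h)^3 .$$
In both cases $y\le\alpha\xi\le512\,C_1C_0^3h^3$. ∎

*Proof of Theorem 6.* An orbit condition can be checked for any given $\mathbf n$, so definable relations are recursively enumerable.

For the converse, fix an integer $R>6C$. We claim that
$$y=x^2\iff \mathrm{Cube}(x+R,\,y)\;\wedge\bigwedge_{i=R+1}^{R+4}(x+i)\mid(y+ix).$$
The forward direction follows from Lemma 10 and the identity $x^2+ix=x(x+i)$.

For the backward direction, put $h=x+R$. Then $y-x^2$ is divisible by each of $h+1,\dots,h+4$. The least common multiple of four consecutive positive integers is at least one sixth of their product, so here it exceeds $h^4/6$. But $|y-x^2|\le Ch^3<h^4/6$. Hence $y=x^2$.

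So squaring is definable. Multiplication is then definable by $2xy+x^2+y^2=(x+y)^2$. By the Davis–Putnam–Robinson–Matiyasevich theorem [13], every recursively enumerable relation is a projection of the set of solutions in $\mathbb N$ of a polynomial equation with integer coefficients. It is therefore definable. ∎

## 5 Undecidability Theorem

We now return to laws. We first show how a term can restrict the types of its variables.

**Example 11 (A type guard).** Put
$$d(x)=\tfrac{\partial (0,0)}{\partial y}\big|_x\ominus(x,x),\qquad \mathit{guard}(x)=0*\big(d(x)*d(x)\big).$$
For $x:X$, the guard is well typed exactly when $X$ is a tuple type and $X\cdot P=(X,X)$. It then has type $\mathsf B$ and value $0$.

The solutions of $X\cdot P=(X,X)$ are exactly the types $P^n$. Each $P^n$ is a solution. Conversely, a solution other than $\mathsf B$ has the form $X=(X_1,X_2)$ with $X_1\cdot P=X=X_2\cdot P$. Any $Y$ is recovered from $Y\cdot P$ by deleting the leaves, so $X_1=X_2$. Then $X_1$ is a smaller solution, and induction applies.

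**Theorem 12 (Undecidability of Lifting).** Let $A\subseteq\mathbb N$ be recursively enumerable. There are a number $k$ and a computable sequence of terms $t_0,t_1,\dots$ in the variables $x_1,\dots,x_k$, built from rational constants, pairs, $\oplus$, $\ominus$, $*$ and derivatives, such that for every $m$:

1. $t_m$ is well typed exactly when each $x_i$ has a type of the form $P^{n_i}$, and then $t_m:\mathsf B$;
2. the law $t_m=0$ holds when every $x_i$ has type $\mathsf B$;
3. the law $t_m=0$ lifts if and only if $m\notin A$.

Consequently, deciding whether a law lifts is $\Pi^0_1$-complete, even for laws in a fixed number of variables that hold on the base type.

*Proof.* By Theorem 6 there is a combination $\Phi$ of orbit conditions, using only $\wedge$ and $\vee$, such that
$$m\in A\iff\exists n_2\dots\exists n_k\ \Phi(m,n_2,\dots,n_k).$$
The formula $\Phi$ is fixed once $A$ is, so the choices made in Lemma 10 do not affect computability.

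Substitute the number $m$ into the length forms of $\Phi$, and add the conjunct $n_1=1$. Call the result $\Phi_m$. Using Corollary 4, put
$$t_m=t_{\Phi_m}\oplus \mathit{guard}(x_1)\oplus\dots\oplus\mathit{guard}(x_k).$$
The term $t_{\Phi_m}$ is well typed for every $\mathbf n$, so Example 11 gives (1).

In the context $x_i:P^{n_i}$, the law $t_m=0$ fails exactly when $\Phi_m(\mathbf n)$ holds. For $\mathbf n=0$ the conjunct $n_1=1$ is false, which gives (2). Some $\mathbf n$ satisfies $\Phi_m$ exactly when $m\in A$, which gives (3).

Taking $A$ to be the halting set proves $\Pi^0_1$-hardness. The problem lies in $\Pi^0_1$ because typing and equality are decidable in each context. ∎

The guards are ill typed at every type that contains a function or sum type. So the lower bound also holds when contexts range over all types of the full calculus. It is unaffected by adding primitive functions.

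### Application: Testing and Proving Laws

One might check a proposed optimization by testing it on small types, or prove it by induction on types as in [18]. Neither method can be complete.

**Corollary 13.**

1. No computable function of a law bounds the size of a smallest context in which it fails.
2. For every sound proof system for lifting whose theorems are recursively enumerable, some law lifts but cannot be proved to lift.

*Proof.* A bound as in (1) would decide lifting by a finite search. A complete system as in (2) would enumerate the complement of the halting set. ∎

## 6 Discussion

We now describe a class of laws for which a transfer principle does exist, and then show how primitive functions affect it.

### 6.1 Uniformly Typed Laws

Our construction uses the type equation $P^a\cdot P^b=P^b\cdot P^a$. Many laws can be typed without such equations. Define *schemes* over type parameters $X_i$ by
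$$\sigma::=\mathsf B\mid(\sigma_1,\dots,\sigma_n)\mid X_i\cdot\sigma ,$$
and let $\sigma\cdot\tau$ be $\sigma$ with $\tau$ substituted for every $\mathsf B$. We write $X_i$ for $X_i\cdot\mathsf B$.

Suppose that each variable of a law is given a scheme. The law is *uniformly typed* if the rules of Section 2.2, with schemes compared syntactically, give both sides the same scheme. An *instance* replaces each $X_i$ by a tuple type. For example, the distributive law of Section 2.4 is uniformly typed by $x:X_1\cdot X_2$ and $y,z:X_1$.

**Theorem 14 (Finite Test).** From a uniformly typed law in the syntax of Section 2.1, one can compute a number $D$ with the following property. The law holds in all instances if and only if it holds whenever each $X_i$ is $\mathsf B$ or a tuple $(\mathsf B,\dots,\mathsf B)$ of length at most $D$.

*Proof.* Suppose that $X_i$ is replaced by a type with $d_i$ leaves, numbered from left to right. A leaf of the instance of $\sigma$ consists of an occurrence of $\mathsf B$ in $\sigma$, together with an index in $\{1,\dots,d_i\}$ for each $X_i$ above it. We say that such an index has *sort* $i$. Equality and order of two leaves are Boolean combinations of comparisons between indices of the same sort.

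An *index expression* is built from rational numbers, coordinates of variables at symbolic indices, and the indicators $[j=j']$ and $[j<j']$, using addition, multiplication and sums $\sum_{j=1}^{d_i}$. For each occurrence of $\mathsf B$ in the scheme of a term, we can compute one index expression that gives the corresponding coordinates in all instances. This follows by induction on the typing derivation.

- Constants, variables, tuples, projections, $\oplus$, $\ominus$ and $*$ are immediate.
- For a derivative, apply the sum and product rules. The derivative of one coordinate with respect to another is zero or a product of equality indicators. Then substitute the expressions for the point.
- For an integral, follow (1) and substitute $[u'<u]\,b_{u'}+[u'=u]\,r+[u'>u]\,a_{u'}$ for $x_{u'}$. The result is a polynomial in $r$ whose coefficients are index expressions. Integrate it termwise and sum over $u$.

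So the coordinates of the difference of the two sides are given by finitely many rational combinations of expressions
$$\sum_{\text{bound indices}}(\text{product of indicators})\cdot(\text{monomial}).$$
Let $m$ bound the number of index variables in each of these, counting the bound indices and all indices of the output coordinate.

Fix an output coordinate and a monomial, and let $I_i\subseteq\{1,\dots,d_i\}$ be the set of index values of sort $i$ occurring in them. The coefficient of this monomial is zero unless all $|I_i|\le m$. The set $I_i$ divides the remaining values into $|I_i|+1$ gaps.

The contribution of an assignment to the bound indices depends only on its order type relative to the sets $I_i$. The number of assignments of a given order type is a product of binomial coefficients $\binom{g}{e}$. There is one factor for each gap, where $g$ is the size of the gap and $e$ is the number of distinct values chosen in it.

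Hence, once the output coordinate and the monomial are fixed up to order-preserving renaming of indices, the coefficient is a polynomial of degree at most $m$ in the gap sizes. It vanishes identically if it vanishes whenever all gap sizes lie in $\{1,\dots,m+1\}$. In these cases $1\le d_i\le m+(m+1)^2$. So $D=(m+2)^2$ suffices. ∎

### 6.2 Primitive Functions

Theorem 14 fails if we add the primitive $\cos$ and the constant $\pi$. The term
$$\dim x=\tfrac{\partial y}{\partial y}\big|_x*\tfrac{\partial y}{\partial y}\big|_x$$
computes the number of leaves of the type of $x$. For an integer polynomial $Q$, the law
$$\int_0^1\cos\big(\pi*r*Q(\dim x_1,\dots,\dim x_k)\big)\,dr=0$$
is uniformly typed by $x_i:X_i$. It holds in all instances exactly when $Q$ has no zero in positive integers, which is undecidable.

This is the familiar use of trigonometric functions to recognize integers [16]. Theorem 12 needs no such function: all its terms are polynomial in every context.

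## 7 Related Work

**Differential Calculi.** The calculus and the lifting question come from Xu and Hu [18]. Plotkin's decidability theorem [15] allows function variables, but each equation has fixed arities. In our laws the variables are first-order and their types vary. We know of no earlier lower bound for lifting.

**Tensor Networks.** It is classical that a closed diagram of wires evaluates to a dimension raised to its number of loops. Theorem 3 expresses this in the calculus. The completeness theorems of Hasegawa, Hofmann and Plotkin [9] and of Selinger [17] treat objects as independent parameters. Miller-Bakewell [14] gives finite tests for certain infinite families of diagram equations. Theorem 14 is in the same spirit. Theorem 12 shows what changes when a bundle of wires of variable size can be divided in more than one way.

**Periods and Interval Exchanges.** The graphs $G(a,b,c)$ and the contraction in Lemma 9 are known. They are discrete forms of systems studied by Arnoux and Rauzy [2] and by Levitt [11], and they underlie the Fine–Wilf theorem for three periods of Castelli, Mignosi and Restivo [7]. The directions in which the contraction continues forever give the Rauzy gasket [3]. The permutation in Lemma 7 is the usual boundary walk of a ribbon graph. Our use of these objects is to turn finitely many multiples of one vector into a definable bound on its norm. For given numerical lengths, Agol, Hass and Thurston [1] count orbits in polynomial time, so the undecidability comes entirely from quantifying over the lengths.

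**Undecidability.** The existential theory of addition and divisibility is decidable, by Bel'tyukov [5] and Lipshitz [12]. The idea of defining multiplication from divisibility and a relation of polynomial growth, used at the end of Section 4, goes back to Kosovskii [10]. Lemma 10 supplies such a relation. The undecidability results of Richardson [16] and of Buser and Scarpellini [6] use transcendental functions. Type checking can also be undecidable when types contain polynomial indices [4]. For the laws of Theorem 12, the contexts in which they are well typed are known in advance.

## 8 Conclusion

We have shown that the lifting theorems of Xu and Hu cannot be extended to an effective criterion for all laws. Lifting is $\Pi^0_1$-complete already for first-order laws built from pairs, arithmetic and derivatives. For uniformly typed first-order laws without primitives, a finite test decides whether all instances hold. Three questions remain.

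- *The number of variables.* Our $k$ is fixed, but we have not computed it. It would be interesting to find the least $k$ for which lifting is undecidable.
- *Function variables.* Theorem 14 does not cover laws, such as the chain rule, that quantify over functions. We do not know whether it extends to them.
- *Fewer type equations.* A calculus in which $\partial T/\partial S$ is a separate type constructor would reject the terms of Section 3. Its lifting problem may have a useful decision procedure.
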